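# Online maximum $k$-coverage: a deterministic 0.35-competitive algorithm for large $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

In online maximum $k$-coverage, sets arrive one at a time, at most $k$ of them may be kept, and a set that is refused or dropped is lost for good. We give a deterministic algorithm with competitive ratio at least $20/57>0.35$ for every sufficiently large $k$, also when elements are weighted. Besides its $k$ sets, it stores only numerical labels on their elements and counters. The best published ratio we know of tends to $0.3178\ldots$, which is optimal for deterministic algorithms whose every swap increases the coverage. Our ratio also exceeds the $1/3$ announced in a 2010 report of Ausiello et al., and we show that the algorithm of that report does not reach $1/3$.

## 1 Introduction

An instance of *maximum $k$-coverage* (M$k$C) consists of an integer $k$ and subsets $S_1,\dots,S_n$ of a universe $E$. The goal is to choose $k$ of the sets so that their union is as large as possible. In WEIGHTED M$k$C, elements have non-negative weights and the weight of the union is maximized. Offline, the greedy algorithm achieves ratio $1-1/e$ [9], and no polynomial algorithm does better unless P = NP [8].

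We work in the online model of Ausiello, Boria, Giannakos, Lucarelli and Paschos [1]. Sets are released one by one, as explicit lists of elements with their weights. Neither $n$ nor $E$ is known beforehand. After each release the algorithm holds at most $k$ sets, chosen among the new set and those it held before.

Saha and Getoor [12] obtained ratio $1/4$ in this model. The same ratio is known for all monotone submodular objectives [4, 5], and Rawitz and Rosén [11] extended the problem to sets with costs. The main theorem of [1] announces an asymptotic ratio of $1/3$. The ratio credited to the published version [2] is $1/4$ (see [10]), and Proposition 1 below shows that the announced bound fails. It is also shown in [1] that no deterministic algorithm exceeds $k/(2k-1)$. Streaming algorithms reach $1/2-\varepsilon$ [3, 10], but they maintain several candidate solutions and so fall outside the model.

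The closest earlier work is by Chan, Huang, Jiang, Kang and Tang [6]. Their deterministic algorithm handles monotone submodular objectives, and its ratio tends to $1/\alpha_\infty\approx0.3178$ as $k$ grows, where $\alpha_\infty>1$ solves $\alpha=e^{\alpha-2}$. Using weighted coverage instances, they also prove that this limit is optimal for deterministic algorithms that accept a set only when the objective strictly increases.

In Section 2 we pass this barrier with a deterministic algorithm that is $20/57$-competitive for all sufficiently large $k$. It sometimes accepts a set that covers nothing new, in order to protect elements whose present cover will soon be dropped. The main difficulty is to limit the room taken by such sets.

Several ingredients have antecedents. Geometric grids of thresholds are used in [3]. Letting the threshold rise with the total accepted weight comes from [6]. Fractional assignments of elements to sets appear in [11]. Becoming more demanding as a resource is used up is familiar from one-way trading [7]. What we add are the capacities on levels, the pools of credit, and their analysis.

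We write $w(X)$ for the weight of $X$, which is $|X|$ in the unweighted case. The value of the online solution is $SOL$, and $OPT$ is the value of an optimal solution $A^*$. An algorithm is *$\gamma$-competitive* if $SOL\ge\gamma\cdot OPT$ on every input. All asymptotic notation refers to $k\to\infty$ and is uniform over inputs.

## 2 Maximum $k$-coverage

We begin with a negative result that shows what a better algorithm has to do. The algorithm of [1], with its recommended parameter, keeps the first $k$ sets. It then exchanges the set with the fewest private elements for the new set whenever this multiplies the coverage by more than $1+1/k$. The following instance is in the spirit of the lower bound of [6].

**Proposition 1.** *The competitive ratio of this algorithm is at most $\frac12(1-\frac1e)+o(1)$, which is below $0.317$ for large $k$.*

*Proof.* Let $\beta=k/(k-1)$ and $p=\lceil\sqrt k\rceil$. Release disjoint sets $P_1,\dots,P_{pk}$ with $|P_{i+1}|=\beta|P_i|$, and let $M=|P_{pk}|$. After each $P_{jk}$, release the union of the last $k$ sets $P_i$. Finally, release $k-p$ sets of $M$ new elements each.

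Since $\beta>1+1/k$, the algorithm always holds the last $k$ sets $P_i$. It refuses the unions, which bring no gain. After $P_{pk}$ its value is $k(1-\beta^{-k})M$. Each final set would gain $(1-\beta^{-(k-1)})M$, less than a $1/k$ fraction of this value, and is refused. The $p$ unions and the final sets together cover $(2-o(1))kM$ elements, and $\beta^{-k}\to1/e$. $\square$

The loss comes from refusing large sets of elements that are covered now but will be uncovered later. Our algorithm accepts enough of these sets. It uses the constants

$$\kappa=\tfrac73,\quad \delta=0.37,\quad r=\lceil k^{1/3}\rceil,\quad \rho=\kappa^{1/r},\quad h=\frac{k}{1.153\,r}.$$

**Points.** We view each element as an interval whose length is its weight. A set is then a union of intervals, whose members we call *points*. Integrals are taken with respect to length. This is only bookkeeping, as sets are always kept or dropped whole. Sets of weight zero are ignored.

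**Levels and tickets.** Let $v_0$ be the weight of the first set divided by $k^2$. The *levels* are the numbers $v_0\rho^i$, $i\in\mathbb Z$. Each level $v$ has a *load*, which starts at zero and never decreases. The level is *closed* if $v<v_0$ or its load equals $hv$, and *open* otherwise. A *ticket* is a pair $(S,v)$ of a set and a level. Each point is either *free* or *owned* by one ticket, whose set contains it. Initially all points are free.

**Pools.** An owned point also lies in a *pool* of the same level as its ticket. Pools have type 0 or 1. At level $v$, the points of each type are put into the current pool of that type. Once this pool has received total weight $rv$, a new one is opened when needed.

A pool has two counters, a size $U$ and a credit $Q$. Initially $U=rv$, and $Q=3v^2U$ for type 0 or $Q=2v^2U$ for type 1. We write $a=Q/U$. The *discount* of a point $x$ at level $v$ is

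$$y_v(x)=\begin{cases}0&\text{if $x$ is free,}\\ \min\{1,a/v^2\}&\text{if $x$ lies in a pool of level at most $v/\kappa$,}\\ 1&\text{otherwise.}\end{cases}$$

**Moves.** A new ticket of level $v$ takes a collection $X$ of points with $y_v<1$. We split $X$ into *moves*: one for its free points, and one for its points in each pool. A move has level $v$, a weight $d$ and a discount $y<1$, evaluated just before the ticket is created. Put

$$f=\min\{1,2y\},\qquad \omega=1-f/5 .$$

The move has three effects.

1. Weight $fd$ goes into pools of type 1 at level $v$, and weight $(1-f)d$ into pools of type 0.
2. The load of $v$ increases by $\omega d$.
3. If the points come from a pool, that pool is updated by $U\leftarrow U-d$ and $Q\leftarrow Q+\delta fv^2d$.

The counters $U$ and $Q$ change in no other way.

---

**ALGORITHM M$k$C-POOLS**

1. **for** each released set $S$ **do**
2. &emsp;**while** some open level $v$ satisfies $\int_S(1-y_v)\ge v$ **do**
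3. &emsp;&emsp;Take the lowest such $v$. Choose $X\subseteq S$ with $y_v<1$ on $X$ and $\int_X(1-y_v)=v$.
4. &emsp;&emsp;If moving $X$ would raise the load of $v$ above $hv$, shrink $X$ so that the load becomes exactly $hv$.
5. &emsp;&emsp;Create a ticket $(S,v)$ and move $X$ to it.
6. &emsp;Keep the $k$ tickets of highest level (all, if there are fewer). Discard the others and free their points.
7. &emsp;Hold the sets that still have a ticket.

---

All choices and ties are resolved by any fixed rule. A ticket is *short* if $X$ was shrunk in Line 4, and *full* otherwise.

After each step, all owned points belong to held sets, so no element of a lost set has to be remembered. If exactly $k$ sets are wanted, with at most one removal per step, it suffices to hold sets without a ticket until their place is needed.

Informally, the discount is the part of a point that the algorithm is prepared to lose. When points leave a pool, their credit stays behind and further credit is added. The remaining points thus get larger discounts, which limits the number of tickets that one pool can cause. The added credit is paid for by the moved points, which cover weight $d$ while using only $\omega d$ of the load.

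**Theorem 1.** *There is a constant $k_0$ such that, for every $k\ge k_0$, ALGORITHM M$k$C-POOLS is $\frac{20}{57}$-competitive for M$k$C.*

*Proof.* Let $R=1.85$, so that $1/(1+R)=20/57$ and $\delta=R/5$. Let $c=h/(\rho-1)$. Since $r(\rho-1)\to\ln\kappa$ and $1.153\ln\kappa=0.97693\ldots$, for large $k$ we have

$$0.976\,c<k<0.977\,c. \tag{1}$$

If $b_1\le b_2$ are levels, or $b_1=0$ and $b_2$ is a level, then summing over levels gives

$$\sum_{b_1\le v<b_2}hv=c(b_2-b_1),\qquad \sum_{b_1\le v<b_2}hv^3\le \frac c3\,(b_2^3-b_1^3). \tag{2}$$

We use three simple facts.

* **(F1)** A full ticket of level $v$ takes weight at least $v$, and so adds at least $4v/5$ to the load. A short ticket closes its level. Hence a level issues at most $5h/4+1$ tickets, of which at most one is short. A level $v$ that has issued a ticket has received weight at least $v$. The while loop terminates, because only finitely many open levels are at most $w(S)$.
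* **(F2)** Level $v$ has at most $5h/(4r)+2$ pools, and their unused room totals at most $2rv=o(hv)$.
* **(F3)** The first set closes all levels below $\kappa v_0$. Indeed, these levels can receive weight only $O(kv_0)$, while the set has weight $k^2v_0$. So, as long as one of them is open, the lowest open level passes the test of Line 2.

Consider the end of the input, and let $\tau$ be the lowest open level. This level has been open throughout. Let $\theta$ be the lowest level that is at least $\tau/\kappa$ and is above the level of every discarded ticket. We call a level $v$, and its pools and tickets,

* *low* if $v<\tau/\kappa$,
* *middle* if $\tau/\kappa\le v<\theta$,
* *high* if $v\ge\theta$.

An *entry* is a move to a high level of points that were not already in a high pool. High tickets are never discarded and moves go upwards, so a point in a high pool remains in high pools. The weight $W$ of these points at the end therefore satisfies

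$$W=\sum_{\text{entries}}d\ \le\ SOL .$$

Here and below, the symbols $v,d,y,f,\omega$ in a sum over moves refer to the move being summed. With the final values of the counters, define

$$L=\sum_{\text{low pools}}\min\{U,Q/\tau^2\}+\sum_{\text{middle pools}}U .$$

**Claim 1.** $OPT\le W+k\tau+L$.

*Proof.* Assign each point covered by $A^*$ to one set $O\in A^*$ containing it. Let $\bar y(x)$ be the value of $y_\tau(x)$ when the while loop for that set ends. Since $\tau$ is open, $\int_O(1-y_\tau)<\tau$ at that moment. Let $Y$ consist of the points covered by $A^*$ that do not end in a high pool. Then

$$OPT\le W+k\tau+\int_Y\bar y .$$

A point $x\in Y$ with $\bar y(x)>0$ was owned when $\bar y(x)$ was evaluated. Follow it from then until it is first freed or the input ends, and let $P(x)$ be the last pool it occupies. This pool is not high. The points with $P(x)=P$ were put into $P$ and not taken out by a move, so their weight is at most the final size $U$ of $P$. As $\bar y\le1$, this accounts for the middle pools.

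Suppose that $P(x)$ is low. Then $x$ was in a low pool when $\bar y(x)$ was evaluated, so $\bar y(x)=\min\{1,a/\tau^2\}$ for the value $a$ of that pool at that time. The value $a$ of a pool never decreases. Moreover, a move to level $v$ leaves a pool with $a<v^2$ for a pool with $a\ge2v^2$. Hence $\bar y(x)\le\min\{1,Q/(U\tau^2)\}$ for the final counters of $P(x)$. Integrating gives $\int_Y\bar y\le L$. $\square$

It remains to prove that

$$RW-L\ge k\tau. \tag{3}$$

We first bound $L$.

**Claim 2.** *We have $L\le(1+o(1))c\theta$. Moreover, if $t=\theta/\tau\le1$, then*

$$RW-L\ \ge\ R\sum_{\text{entries}}\omega d\,\min\{1,\tau/v\}-\big(G(t)+o(1)\big)c\tau,$$

*where*

$$G(t)=\kappa^{-3}+\tfrac54\Big(t-\kappa^{-1}+\tfrac\delta3\,(t^3-\kappa^{-3})\Big).$$

*Proof.* The size of a pool equals its unused room, plus the weight put in, minus the weight moved out. Sum this over all pools below level $\theta$. Moves between such pools cancel, so $L$ is at most their unused room plus the weight of free points moved into them. Moves of free points have $\omega=1$. The first assertion now follows from (F2) and (2).

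For the second assertion, consider a move out of a low pool, and put $s=v/\tau$. The move increases the quantity $\min\{U,Q/\tau^2\}$ of that pool by at most

$$\varphi=\delta fd\,\min\{s^2,1/y\}.$$

Indeed, if $a\ge\tau^2$ before the move, the minimum equals $U$ and cannot increase. Otherwise $s^2<v^2/a=1/y$, and the increase is at most $\delta fds^2$. Put $\varphi=0$ for all other moves. Then $L$ is at most the sum of the initial values $Q/\tau^2$ of the low pools, the initial sizes of the middle pools, and all the terms $\varphi$.

We charge the initial value of a pool to the moves that fill it. By (F2) and (2), unused room contributes only $o(c\tau)$. There are three kinds of moves to consider.

*Moves to low levels.* Such a move is charged at most
$$\big(3(1-f)+2f+\delta f\big)ds^2\le3\omega ds^2 .$$
The load of level $v$ is at most $hv$, so by (2) these charges total at most $\kappa^{-3}c\tau$.

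*Moves to middle levels.* Such a move is charged at most $d+\varphi\le\frac54\,\omega d\,(1+\delta s^2)$. By (2), these charges total at most $(G(t)-\kappa^{-3})c\tau$.

*Entries.* An entry is charged $\varphi$ and contributes $Rd$ to $RW$. It suffices to show that

$$Rd-\varphi\ge R\,\omega d\,\min\{1,1/s\}. \tag{4}$$

This is clear if $\varphi=0$. Otherwise $y>0$, and we use $\delta f=R(1-\omega)$, which gives (4) at once when $s\le1$. For $s>1$, let $\sigma=\min\{s,y^{-1/2}\}\ge1$. Then $\varphi=R(1-\omega)d\sigma^2$, and

$$1-(1-\omega)\sigma^2-\frac\omega\sigma=\frac{\sigma-1}{\sigma}\Big(1-(1-\omega)(1+\sigma+\sigma^2)\Big).$$

The right side is non-negative, because

$$(1-\omega)(1+\sigma+\sigma^2)\le\frac{\min\{1,2y\}}5\big(1+y^{-1/2}+y^{-1}\big)\le\frac{3+\sqrt2}5<1 .$$

Since $\sigma\le s$, inequality (4) follows. $\square$

We next limit the number of tickets that a pool can cause. Let $C=0.265$, and give each pool the potential

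$$V=C\,U^{3/2}Q^{-1/2}=CU/\sqrt a .$$

For a move, put $q_f=0.153+0.0344f$. Since $C/\sqrt3<0.153$ and $C/\sqrt2<0.1874$, we have

$$(1-f)\frac C{\sqrt3}+f\frac C{\sqrt2}\le q_f. \tag{5}$$

Since $f\le2y$, we also have

$$1-y+q_f\le1.153\,\omega. \tag{6}$$

**Claim 3.** *There is an absolute constant $B$ such that every move out of a pool decreases the quantity $V+\min\{V,B\}$ of that pool by at least $(1-y+q_f)\,d/v$.*

*Proof.* Let $U,Q,a,V$ be the values before the move, so that $a=yv^2$. Put

$$\xi=d/U\in(0,1],\qquad g=\delta f/y\in[0.37,\,0.74],\qquad T=\sqrt y\,(1-y+q_f).$$

The required decrease is $Td/\sqrt a$. The move multiplies $U$ by $1-\xi$ and $Q$ by $1+g\xi$. So $V$ decreases by $CDd/\sqrt a$, where

$$D=\frac{1-(1-\xi)^{3/2}(1+g\xi)^{-1/2}}{\xi}\ \ge\ 1 .$$

We first check that

$$T\le C\,\frac{3+g}2-0.001. \tag{7}$$

For $y\le\frac12$, we have $C(3+g)/2=0.49555$, while

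$$T=\sqrt y\,(1.153-0.9312y)\le\frac23\cdot\frac{1.153^{3/2}}{\sqrt{3\cdot0.9312}}<0.4939 .$$

For $y\ge\frac12$, the function $T=\sqrt y\,(1.1874-y)$ is concave and $C(3+g)/2=0.3975+0.049025/y$ is convex. Their tangents at $y=\frac12$ give

$$T\le0.4861-0.22\,(y-\tfrac12),\qquad C\,\frac{3+g}2\ge0.49555-0.1961\,(y-\tfrac12).$$

This proves (7).

As $\xi\to0$, $D$ tends to $(3+g)/2$ uniformly in $g$. By (7), there is an absolute constant $\xi_0>0$ such that $T\le CD$ whenever $\xi\le\xi_0$. Set $B=4/\xi_0$. The term $\min\{V,B\}$ never increases, so the claim holds for $\xi\le\xi_0$.

If $V\le B$, then $V+\min\{V,B\}$ decreases by twice as much as $V$. This is enough, because $T<0.5<2C$.

Finally, suppose that $\xi>\xi_0$ and $V>B$. Line 3 ensures $(1-y)d\le v$, so

$$\sqrt y\,(1-y)\le\frac{\sqrt a}{d}<\frac{\sqrt a}{\xi_0U}=\frac{C}{\xi_0V}<\frac C4 .$$

Hence $T<C/4+0.1874<C\le CD$. $\square$

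When tickets of level at least $\tau/\kappa$ have been discarded, there are many high tickets. Claim 3 turns this into a lower bound on the entries.

**Claim 4.** *Suppose that $\theta>\tau/\kappa$ and $W\le2k\theta$. Then, for every level $\lambda$ with $\theta\le\lambda\le\kappa\theta$,*

$$\sum_{\text{entries}}\omega d\,\min\{1,\lambda/v\}\ \ge\ c\lambda\Big(\ln\frac{\kappa\theta}{\lambda}+1-\frac\theta\lambda-o(1)\Big).$$

*Proof.* A ticket of level $\theta/\rho$ was discarded, and at that moment $k$ tickets of at least this level were kept. By (F1), the number $N$ of high tickets is at least $k-5h/4-1=k-o(k)$.

Let $Z$ be the number of high levels that have issued a ticket. Each such level $v$ satisfies $v\le W\le2k\theta$ by (F1). Hence $Z=O(r\log k)$.

The moves of a full ticket satisfy $\sum(1-y)d/v=1$. Therefore

$$N\le\sum_{\text{moves to high levels}}(1-y)\frac dv+Z. \tag{8}$$

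A pool starts with potential $Cr/\sqrt3$ or $Cr/\sqrt2$, according to its type. By (5) and (F2), the initial values of $V+\min\{V,B\}$ over all high pools total at most

$$\sum_{\text{moves to high levels}}q_f\frac dv+O\big(Z(r+h/r)\big).$$

The error term is $O(k^{2/3}\log k)=o(k)$. The moves to high levels are exactly the entries and the moves out of high pools. Apply Claim 3 to the latter and cancel their terms $q_fd/v$. We obtain

$$\sum_{\text{moves out of high pools}}(1-y)\frac dv\le\sum_{\text{entries}}q_f\frac dv+o(k).$$

Substituting in (8) and using (6) gives

$$k-o(k)\le\sum_{\text{entries}}(1-y+q_f)\frac dv\le1.153\sum_{\text{entries}}\frac{\omega d}v .$$

Let $p_v\le hv$ be the load that entries add to level $v$. We have shown that $\sum_vp_v/v\ge hr-o(k)$. Consequently,

$$\begin{aligned}\sum_vp_v\min\{1,\lambda/v\}&=\lambda\sum_v\frac{p_v}v-\sum_{\theta\le v<\lambda}p_v\Big(\frac\lambda v-1\Big)\\&\ge\lambda hr-\sum_{\theta\le v<\lambda}h(\lambda-v)-o(k\lambda)\\&=\lambda h\log_\rho\frac{\kappa\theta}\lambda+c(\lambda-\theta)-o(k\lambda).\end{aligned}$$

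The claim follows from $h/\ln\rho\ge c$ and (1). $\square$

We can now prove (3). If $W>2k\theta$, then Claim 2 and (1) give, for large $k$,

$$RW-L\ge(3.7-1.03)\,k\theta>\kappa k\theta\ge k\tau .$$

So assume $W\le2k\theta$, and let $t=\theta/\tau\ge3/7$. By (1), it suffices to show that $RW-L\ge(0.978-o(1))c\tau$.

*Case 1: $t=3/7$.* By (F3), every level $v$ in $[\tau/\kappa,\tau)$ has load exactly $hv$. Every move to such a level is an entry, since its points were free or had level at most $v/\kappa<\theta$. By (2), these entries have total load $\frac47c\tau$. Claim 2 gives

$$\frac{RW-L}{c\tau}\ge\frac47R-\frac{27}{343}-o(1)=0.9784\ldots-o(1).$$

*Case 2: $3/7<t\le0.7$.* Claim 2, together with Claim 4 for $\lambda=\tau$, gives

$$\frac{RW-L}{c\tau}\ge F(t)-o(1),\qquad F(t)=R\big(\ln(\kappa t)+1-t\big)-G(t).$$

The function $F$ is concave, with $F(3/7)=0.9784\ldots$ and $F(0.7)=1.0039\ldots$. So $F(t)>0.978$ on the whole interval.

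*Case 3: $t>0.7$.* Claim 4 for $\lambda=\kappa\theta$ gives $W\ge(\frac43-o(1))c\theta$. By the first assertion of Claim 2,

$$RW-L\ge\Big(\frac43R-1-o(1)\Big)c\theta\ge(1.026-o(1))\,c\tau .$$

Thus (3) holds for all sufficiently large $k$. Claim 1 now yields $OPT\le(1+R)W\le2.85\,SOL$. $\square$

The proof never uses that the intervals representing the elements have equal length. It therefore also establishes the weighted statement.

**Theorem 2.** *For every $k\ge k_0$, ALGORITHM M$k$C-POOLS is $\frac{20}{57}$-competitive for WEIGHTED M$k$C with arbitrary non-negative weights.*

## 3 Conclusions

For large $k$, the best deterministic competitive ratio for online maximum $k$-coverage lies between $20/57\approx0.3508$ and $k/(2k-1)$. In particular, the barrier of $0.3178\ldots$ in [6] does not extend to algorithms that may accept a set without immediate gain.

The exact ratio remains open. Our error terms are of order $k^{-1/3}\log k$, so the constant $k_0$ is large, and we claim nothing for small $k$. The algorithm also relies on seeing the elements of each set, and our proof does not cover general submodular objectives given by an oracle.
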